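# On Controlled Exploration and Hidden Discounting in Monte-Carlo Planning for MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The planning algorithm MaxBRUE+ differs from MaxBRUE only in that it stops a rollout at a node that has already been sampled "enough" through other parents. We ask what this local rule does to the search as a whole. We (i) determine the exact frequency with which MaxBRUE+ samples each node, and show that, in all ergodic MDPs except specially balanced ones, it decays as $\gamma^d$ with the depth $d$, for a nonlinear eigenvalue $\gamma<1$, (ii) establish a sharp threshold at which the rule switches from improving asymptotic efficiency by a factor linear in the horizon to degrading it exponentially, (iii) exhibit a four-state MDP on which the rule turns polynomial planning time into exponential, and (iv) give a stopping schedule that retains the linear gain and never loses more than a constant factor in efficiency.

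## Introduction

In online planning for MDPs, an agent simulates rollouts of up to $H$ steps from its current state, and must be ready to recommend an action whenever it is interrupted. Different rollouts often reach the same state at the same depth. If their statistics are merged, a node can accumulate far more samples than any single transition that leads to it, and it is tempting to stop a rollout that arrives at such a node.

Feldman and Domshlak (2014) made this idea precise. Their algorithm MaxBRUE combines uniformly random rollouts with Bellman backups. Its variant MaxBRUE+ adds a stopping rule that compares the counter of a node with that of the transition just taken. They argue that the rule preserves their worst-case bound, and report that it improves empirical performance. A similar comparison of counters is used in the graph search of KataGo (Wu 2024), and Czech, Korus, and Kersting (2021) stop at merged nodes by comparing values instead.

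The worst-case bound, however, is exponential in $H$ even for MDPs with a handful of states, so its preservation says little about the effect of the rule. Later guarantees for rollout-based and graph-based planning (Jonsson et al. 2020; Leurent and Maillard 2020; Tran et al. 2026) concern algorithms without such a rule. To our knowledge, no result identifies where the rule sends the samples, or when it pays off. Here we settle both points. Specifically, we:

- Derive the limiting sampling frequencies of MaxBRUE+ in every finite MDP. In ergodic MDPs, the rule discounts the sampling effort by a factor $\gamma$ per step, and we characterize the exceptional case $\gamma=1$.
- Compute the error exponent per simulator call in the limit of close decisions. If the effect of the first action fades as $\rho^d$, then MaxBRUE+ is $\Theta(H)$ times more efficient than MaxBRUE when $\rho^2<\gamma<1$, and exponentially less efficient when $\rho^2>\gamma$. Both cases occur with two states and two actions.
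- Show that, when $\gamma<1$, only one of the first $n$ rollouts is likely to get beyond depth $O(\log n)$. As a result, MaxBRUE+ can suffer simple regret $\Omega(H)$ for exponentially long on problems that MaxBRUE solves in polynomial time.
- Give a fixed schedule of rollout lengths that matches the efficiency of the better of the two algorithms, up to a constant, on every ergodic MDP. When $\gamma\le\rho^2<1$, it beats both by a factor $\Omega(H)$.

## Background

We write $y\asymp z$ if $cz\le y\le Cz$ for positive constants that do not depend on the horizon or the depth. The values of $c$ and $C$ may change from line to line.

**Markov Decision Processes.** We consider a finite MDP $\langle S,A,P,R\rangle$ with rewards $R(s,a,s')\in[0,1]$, initial state $s_0$, and horizon $H$. Every state has a nonempty set $A(s)$ of applicable actions, and $K=\max_s|A(s)|$. A *transition* is a triple $e=(s,a,s')$ with $P(s'|s,a)>0$. The number of outcomes of $a$ in $s$ is $B(s,a)$, the set of transitions into $s'$ is $\mathrm{In}(s')$, and we put $\lambda_e=K\,B(s,a)$.

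A *node* is a pair $(s,d)$ such that $s$ is reachable from $s_0$ in exactly $d<H$ steps. An *action node* is a triple $x=(s,a,d)$ with $(s,d)$ a node and $a\in A(s)$, and $\mathcal X$ is the set of action nodes. Optimal values are denoted by $V(s,d)$ and $Q(x)$. The *simple regret* of recommending $a$ is $V(s_0,0)-Q(s_0,a,0)$.

Let $U$ be the transition matrix of the uniformly random policy, and $u(x)$ the probability that this policy passes through $x$. We call the MDP *ergodic* if some power of $U$ is positive, and then denote the stationary distribution of $U$ by $\mu$. In an ergodic MDP, $u(x)\asymp1$ on $\mathcal X$.

**MaxBRUE and MaxBRUE+.** Both algorithms issue rollouts from $s_0$ with uniformly random actions. Each step costs one simulator call. After $t$ rollouts, $n_t(x)$ counts the samples of action node $x$, and $n_t(e,d)$ counts the traversals of $e$ from depth $d$. The counter $n_t(s,d)=\sum_a n_t(s,a,d)$ is the number of rollouts that have *expanded* $(s,d)$.

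Once a rollout ends, its counters are updated and its action nodes are backed up, deepest first:
$$\widehat Q(s,a,d)\leftarrow\sum_{s'}\frac{n((s,a,s'),d)}{n(s,a,d)}\Big[R(s,a,s')+\widehat V(s',d+1)\Big].$$
Here $\widehat V(s,d)=\max_a\widehat Q(s,a,d)$, $\widehat V(\cdot,H)=0$, and all estimates start at $0$. The recommended action maximizes $\widehat Q(s_0,\cdot,0)$.

In MaxBRUE, every rollout has $H$ steps. In MaxBRUE+, if rollout $t+1$ traverses $e=(s,a,s')$ from depth $d$, it is stopped without expanding $(s',d+1)$ when
$$n_t(s',d+1)>\theta_t(e,d):=K\,\widehat B_t(s,a,d)\,n_t(e,d),\tag{1}$$
where $\widehat B_t(s,a,d)$ is the number of distinct outcomes observed at $(s,a,d)$. In particular, the first rollout is never stopped early.

**Errors of Bellman Backups.** We regard the successive outcomes at each action node as an i.i.d. sequence drawn in advance, independently across action nodes. For $x=(s,a,d)$, let $\widehat P_k(\cdot|x)$ be the empirical distribution of the first $k$ outcomes. Let $\xi_k(x)$ be the average, over these outcomes, of the zero-mean quantity $R(s,a,s')+V(s',d+1)-Q(x)$. If $n_t(x)=k\ge1$ and $\tau\le t$ is the last rollout that sampled $x$, then
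$$\widehat Q_t(x)-Q(x)=\xi_k(x)+\sum_{s'}\widehat P_k(s'|x)\Big[\widehat V_\tau(s',d+1)-V(s',d+1)\Big].\tag{2}$$
The index $\tau$ matters, because the successors of $x$ may since have been updated through other parents.

We use two standard maximal forms of the inequality of Hoeffding (1963). If $\Sigma_k$ are partial sums of independent zero-mean variables, each confined to an interval of length $r$, then
$$\mathbb P\{\exists k\le m:|\Sigma_k|\ge y\}\le2e^{-\frac{2y^2}{mr^2}},\qquad \mathbb P\{\exists k\ge m:|\Sigma_k|\ge ky\}\le2e^{-\frac{2my^2}{r^2}}.\tag{3}$$

## From Counters to Flows

We say that a random sequence $Y_t$ *has frequency* $y$ if, for every $\eta>0$, there is $c>0$ such that, for all large $n$,
$$\mathbb P\Big\{\max_{t\le n}|Y_t-yt|>\eta n\Big\}\le e^{-cn}.$$
For $f\in\mathbb R_{\ge0}^S$ and $e=(s,a,s')$, let $\phi_e(f)=f(s)P(s'|s,a)/|A(s)|$ be the flow that $f$ sends along $e$. In MaxBRUE, incoming flows simply add up. In MaxBRUE+, addition is replaced by
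$$(Tf)(s')=\max_{\emptyset\ne F\subseteq \mathrm{In}(s')}\ \min\Big\{\sum_{e\in F}\phi_e(f),\ \min_{e\in F}\lambda_e\phi_e(f)\Big\},\tag{4}$$
with an empty maximum read as $0$. This expression has the form of a Sugeno (1974) integral. The map $T$ is continuous, monotone, and positively homogeneous. Since $\lambda_e\ge1$,
$$\phi_e(f)\le(Tf)(s')\le(fU)(s')\qquad\text{for all } e\in\mathrm{In}(s').\tag{5}$$

**Theorem 1** *Let $f_0$ be the indicator of $s_0$, and $f_{d+1}=Tf_d$. Under* MaxBRUE+, *the counter of every node $(s,d)$ has frequency $f_d(s)>0$, and that of every action node $(s,a,d)$ has frequency $f_d(s)/|A(s)|$.*

*Proof:* Positivity follows from Eq. 5. The rest is by induction on $d$, in the manner of fluid limits for queues (Dai 1995). At the root, $n_t(s_0,0)=t$.

Assume the claim for the node counters at depth $d$, and write $\phi_e=\phi_e(f_d)$. The successive action-outcome pairs drawn at a node are i.i.d. By Eq. 3, the action nodes at depth $d$ therefore have the stated frequencies, and $n_t(e,d)$ has frequency $\phi_e$.

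Except with probability exponentially small in $n$, the first $\lfloor\eta n\rfloor$ samples of an action node contain all its outcomes. In that case, at every time $t$, either $\theta_t(e,d)=\lambda_en_t(e,d)$ or both quantities are at most $\lambda_e\eta n$. Hence $\theta_t(e,d)$ has frequency $\lambda_e\phi_e$.

Now fix a node $(s',d+1)$, and put $X_t=n_t(s',d+1)$ and $y=f_{d+1}(s')\le1$. Suppose that $|n_t(e,d)-\phi_et|$ and $|\theta_t(e,d)-\lambda_e\phi_et|$ are at most $\eta n$ for all $t\le n$ and $e\in\mathrm{In}(s')$. It suffices to show that, deterministically,
$$|X_t-yt|\le(2|\mathrm{In}(s')|+1)\eta n+1\qquad\text{for all }t\le n.\tag{6}$$

For the lower bound, let $F$ attain the maximum in Eq. 4. Let $j\le t$ be the last rollout that arrives by some $e\in F$ and is stopped, with $j=0$ if there is none. Since $\lambda_e\phi_e\ge y$ on $F$, Eq. 1 gives $X_j\ge y(j-1)-\eta n$. All later arrivals by $F$ expand the node, and $\sum_F\phi_e\ge y$. Thus $X_t-X_j\ge y(t-j)-2|F|\eta n$.

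For the upper bound, let $F'=\{e\in\mathrm{In}(s'):\lambda_e\phi_e>y\}$. We have $\sum_{F'}\phi_e\le y$, as otherwise $F'$ would give a value above $y$ in Eq. 4. Let $j\le t$ be the last rollout that arrives by some $e\notin F'$ and is not stopped, again with $j=0$ if there is none. Eq. 1 gives $X_j\le yj+\eta n+1$. Afterwards only arrivals by $F'$ expand the node, so $X_t-X_j\le y(t-j)+2|F'|\eta n$. This proves Eq. 6. ∎

In an ergodic MDP, write $\mu_e=\phi_e(\mu)$. We call the MDP *balanced* if $\mu(s')\le\lambda_e\mu_e$ for every transition $e=(s,a,s')$, and *unbalanced* otherwise.

**Theorem 2** *In an ergodic MDP, $T$ has a positive eigenvector. Its eigenvalue $\gamma\in(0,1]$ has the following properties.*

1. *$f_d(s)\asymp\gamma^d$ for all nodes $(s,d)$.*
2. *$\gamma=1$ if and only if the MDP is balanced.*
3. *If $|A(s)|=K$ for all $s$, then $\gamma=1$ if and only if every action has equiprobable outcomes in every state and $U$ is doubly stochastic.*

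*Proof:* We start with a standard argument of nonlinear Perron-Frobenius theory (Lemmens and Nussbaum 2012). By Eq. 5, $f\mapsto Tf/\|Tf\|_1$ is a continuous map of the probability simplex into itself. Brouwer's theorem gives $f^*$ with $Tf^*=\gamma f^*$, and $0<\gamma\le1$ by Eq. 5. The support of $f^*$ is closed under transitions, again by Eq. 5, so $f^*>0$. If $U^k>0$, then $f_k>0$, and so $cf^*\le f_k\le Cf^*$. Applying $T^{d-k}$ proves the first claim for $d\ge k$, and only finitely many nodes have $d<k$. This also shows that $\gamma$ is unique.

If $\gamma=1$, then $f^*=Tf^*\le f^*U$. Both sides have mass one, so $f^*=\mu$. Hence $\gamma=1$ if and only if $T\mu=\mu$. Since all $\mu_e$ are positive, only $F=\mathrm{In}(s')$ can give the value $\mu(s')$ in Eq. 4. It does so for all $s'$ exactly when the MDP is balanced.

Finally, let $|A(s)|=K$ everywhere, and suppose that the MDP is balanced. Sum the inequalities $1/\lambda_e\le\mu_e/\mu(s')$ over all transitions. Both sides sum to $|S|$, so all of them are equalities:
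$$\mu(s')=B(s,a)\,\mu(s)\,P(s'|s,a).$$
Summing over the outcomes of $(s,a)$ shows that $\mu(s)$ is the unweighted average of $\mu$ over these outcomes. The set of maximizers of $\mu$ is thus closed under transitions, and $\mu$ is constant. It follows that $U$ is doubly stochastic and $P(s'|s,a)=1/B(s,a)$. The converse follows by substitution. ∎

The average length of a rollout of MaxBRUE+ converges to $\sum_{d<H}\|f_d\|_1\asymp\sum_{d<H}\gamma^d$. On a fixed ergodic MDP, the rule therefore either saves at most a constant factor in rollout length, or makes this length $O(1)$ and samples the deep nodes exponentially rarely. When all actions are applicable everywhere, a single action with unequal outcome probabilities forces the second case.

## Permissive Budgets: A Phase Transition

Fix two distinct root actions $a_1$ and $a_2$. Using the rollouts completed within $N$ simulator calls, let
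$$E_N=(\widehat Q-Q)(s_0,a_2,0)-(\widehat Q-Q)(s_0,a_1,0).$$
Suppose that the first-step reward of $a_1$ is shifted by a constant so that $a_1$ is better than $a_2$ by exactly $\varepsilon$. This changes neither the rollouts of our algorithms nor, once $a_1$ has been tried, their errors. The algorithm then fails to rank $a_1$ above $a_2$ when $E_N\ge\varepsilon$. We say that it has *efficiency* $\beta$ if both the lower and the upper limit of
$$-\frac{\log\mathbb P\{E_N\ge\varepsilon\}}{\varepsilon^2N}\qquad(N\to\infty)$$
tend to $\beta$ as $\varepsilon\downarrow0$. Informally, close decisions are wrong with probability about $e^{-\beta\varepsilon^2N}$. This is a local efficiency in the spirit of Bahadur (1960). Both limits are taken at a fixed horizon, and we do not claim that they are uniform in $H$.

Whenever we discuss efficiency, we assume that each node below the root has a unique optimal action $\pi(s,d)$. Let $p_i(x)$ be the probability of passing through $x$ when starting with $a_i$ and then following $\pi$. Define
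$$w(x)=p_2(x)-p_1(x),\qquad\sigma^2(x)=\mathrm{Var}\,\xi_1(x),\qquad\omega_d=\sum_{x\text{ at depth }d}w(x)^2\sigma^2(x).$$
Thus $\omega_d$ measures how much the noise at depth $d$ matters to the decision. We also assume that $\sum_d\omega_d>0$.

We call an algorithm *regular* if it issues rollouts from $s_0$, uses the backups above, and samples each action node $x$ with some frequency $g(x)>0$. MaxBRUE is regular with $g=u$, and MaxBRUE+ is regular by Theorem 1.

**Theorem 3** *A regular algorithm has efficiency $1/(2\ell v)$, where*
$$\ell=\sum_{x\in\mathcal X}g(x),\qquad v=\sum_{x\in\mathcal X}\frac{w(x)^2\sigma^2(x)}{g(x)}.$$

Variances of this form are familiar for plug-in value estimates (Mannor et al. 2007), as is the product of cost and variance (Glynn and Whitt 1992). What needs proof is that random counters and outdated backups are negligible on the exponential scale.

*Proof:* In this proof, $C$ may depend on the MDP, $H$, and $g$, but not on $\eta$, $\varepsilon$, or $N$. Let $n=\lceil N/\ell\rceil$ and $k_x=\lceil g(x)n\rceil$. Let $t^*$ be the number of completed rollouts. Fix a small $\eta>0$, and let $\mathcal G$ be the event that:

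- $|t^*-n|\le\eta n$;
- $|n_t(x)-g(x)t|\le\eta n$ for all $x$ and $t\le2n$;
- every $x$ is sampled within any $\lceil\eta n\rceil$ consecutive rollouts among the first $2n$;
- $|\xi_k(x)|\le\eta$ and $\|\widehat P_k(\cdot|x)-P(\cdot|x)\|_1\le\eta$ for all $x$ and $k\ge k_x/2$.

The first $t$ rollouts cost $\sum_xn_t(x)$ calls. Hence the first three conditions follow from the definition of frequency, applied with a sufficiently small multiple of $\eta$. The last is controlled by Eq. 3. Therefore $\mathbb P\{\mathcal G^c\}\le e^{-c_\eta n}$ for large $N$, where $c_\eta>0$ does not depend on $\varepsilon$.

We first linearize the error on $\mathcal G$. Let $I_d=[t^*-d\lceil\eta n\rceil,\,t^*]$. If $t\in I_d$, then the time $\tau$ in Eq. 2 lies in $I_{d+1}$. For $t\in I_H$ we have $|n_t(x)-k_x|\le C\eta n$, and so $n_t(x)\ge k_x/2$ when $\eta$ is small. By backward induction in Eq. 2, all estimates at depth $d$ have error at most $(H-d)\eta$ throughout $I_d$. For small $\eta$, every maximum met in unrolling Eq. 2 from the root is therefore attained by $\pi$.

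Define, with $\zeta=0$ at depth $H$,
$$\zeta(x)=\xi_{k_x}(x)+\sum_{s'}P(s'|x)\,\zeta\big(s',\pi(s',d+1),d+1\big),$$
$$\Xi=\max_x|\xi_{k_x}(x)|,\qquad\Omega=\max_x\max_{|k-k_x|\le C\eta n}\big|k\xi_k(x)-k_x\xi_{k_x}(x)\big|.$$
Subtracting $\zeta(x)$ from Eq. 2 leaves three terms. The first is $\xi_k(x)-\xi_{k_x}(x)$, of size at most $C(\eta\Xi+\Omega/n)$. The second is $\sum_{s'}(\widehat P_k-P)\zeta$, of size at most $\eta H\Xi$. The third is a convex combination of the quantities $\widehat Q_\tau-Q-\zeta$ at the next depth. A second backward induction thus gives, on $\mathcal G$,
$$|E_N-\Lambda|\le C(\eta\Xi+\Omega/n),\qquad\text{where }\ \Lambda=\sum_xw(x)\,\xi_{k_x}(x).$$
The variable $\Omega$ involves partial sums of at most $C\eta n$ terms. By Eq. 3,
$$\mathbb P\{|E_N-\Lambda|\ge\eta^{1/4}\varepsilon\}\le e^{-c_\eta n}+Ce^{-\varepsilon^2n/(C\sqrt\eta)}.\tag{7}$$

Next, $\Lambda$ is a weighted sum of independent sample means of bounded variables, so
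$$\lim_{n\to\infty}\frac1n\log\mathbb Ee^{nz\Lambda}=\sum_xg(x)\log\mathbb Ee^{zw(x)\xi_1(x)/g(x)}=\frac{vz^2}2+O(z^3).$$
This limit is finite and smooth on $\mathbb R$. By the Gärtner-Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $\Lambda$ satisfies a large deviation principle whose rate function $J$ is the Legendre transform of the limit. For small $y>0$, this gives
$$\mathbb P\{\Lambda\ge y\}=e^{-nJ(y)+o(n)},\qquad J(y)=\frac{y^2}{2v}+O(y^3).\tag{8}$$

Up to the additive error in Eq. 7, $\mathbb P\{E_N\ge\varepsilon\}$ lies between the two probabilities $\mathbb P\{\Lambda\ge(1\pm\eta^{1/4})\varepsilon\}$. Take $\eta$ so small that $1/(C\sqrt\eta)>4/v$. For all sufficiently small $\varepsilon$, the error in Eq. 7 is then exponentially negligible against Eq. 8. Letting $N\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$ proves the claim, since $n/N\to1/\ell$. ∎

Let $\beta$ and $\beta^+$ denote the efficiencies of MaxBRUE and MaxBRUE+.

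**Theorem 4** *In a balanced ergodic MDP, $\beta^+\asymp\beta$. In an unbalanced ergodic MDP,*
$$\frac{\beta^+}{\beta}\asymp\frac{H\sum_{d<H}\omega_d}{\sum_{d<H}\gamma^{-d}\omega_d}.$$
*In the latter case, if $\omega_d\asymp\rho^{2d}$ for some $\rho\in(0,1)$, then*
$$\frac{\beta^+}{\beta}\asymp\begin{cases}H,&\rho^2<\gamma,\\ 1,&\rho^2=\gamma,\\ H(\gamma/\rho^2)^H,&\rho^2>\gamma.\end{cases}$$

*Proof:* For MaxBRUE, $\ell=H$ and $g(x)\asymp1$, so $v\asymp\sum_d\omega_d$. For MaxBRUE+, Theorems 1 and 2 give $g(x)\asymp\gamma^d$ at depth $d$, so $\ell\asymp\sum_{d<H}\gamma^d$ and $v\asymp\sum_d\gamma^{-d}\omega_d$. It remains to apply Theorem 3 and sum the geometric series. ∎

## Moderate Budgets: A Logarithmic Horizon

We now turn to finite budgets, where the damage is not confined to close decisions. Let $M_d$ be the number of rollouts, among the first $n$, that expand a node at depth $d$. Because of the first rollout, $M_d\ge1$.

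**Theorem 5** *For every unbalanced ergodic MDP, there are $c,C>0$ such that* MaxBRUE+ *satisfies*
$$\mathbb E[M_d-1]\le Cne^{-cd}\qquad\text{for all }n\ge1\text{ and all }d<H.$$
*In particular, $n$ rollouts cost at most $H+O(n)$ simulator calls in expectation.*

*Proof:* The key step is to find $k\ge1$ and $c_0\in(0,1)$ such that, whenever $d+k<H$,
$$\mathbb E[M_{d+k}-1]\le(1-c_0)\,\mathbb E[M_d-1].\tag{9}$$
Since $M_0=n$ and $M_d$ is nonincreasing in $d$, iterating Eq. 9 proves the bound. Summing it over $d$ gives the cost.

Choose $e=(s,a,s')$ with $\kappa=(\mu(s')-\lambda_e\mu_e)/2>0$. For a $k$-step walk of the uniform policy, let
$$Y=\mathbf 1\{\text{the walk ends in }s'\}-\lambda_e\mathbf 1\{\text{its last transition is }e\}.$$
By ergodicity, we can fix $k$ so that $U^{k-1}>0$ and, from every starting state, $\mathbb EY\ge\kappa$ and the last transition is $e$ with probability at least $\mu_e/2$.

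Condition on the first $d$ steps of all $n$ rollouts. By Eq. 1, these determine which $M=M_d$ rollouts expand a node at depth $d$, and they do not depend on the randomness used further down. Number these rollouts $1,\dots,M$ in order. We may generate their continuations as $M$ independent $k$-step walks, to be cut wherever Eq. 1 dictates. Let $Y_i$ be the value of $Y$ for the $i$-th uncut walk, and let $Z=M-M_{d+k}$. If $M=1$, then $M_{d+k}=1$. It therefore suffices to show that $\mathbb EZ\ge c_0M$ when $M\ge2$.

Suppose that rollout $j$ arrives at $(s',d+k)$ by $e$. The counter of this node is then at least the number of earlier uncut walks that end in $s'$, minus $Z$. The threshold is at most $\lambda_e$ times the number of earlier uncut walks that end with $e$. Hence rollout $j$ is stopped if $\sum_{i<j}Y_i>Z$.

By Eq. 3, there is $M^*$ such that, for $M\ge M^*$ and any starting states, the following two events hold together with probability at least $1/2$:

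- $\sum_{i<j}Y_i>\kappa M/4$ for all $j>M/2$;
- at least $\mu_eM/8$ of the uncut walks with $j>M/2$ end with $e$.

When they do, either $Z\ge\kappa M/4$, or all the walks in the second item are stopped at depth $d+k$ or earlier. Thus $\mathbb EZ\ge\frac12\min\{\kappa/4,\mu_e/8\}M$.

Now let $2\le M<M^*$. Since $\mu(s')>\mu_e$, there is another transition $e'\in\mathrm{In}(s')$. With probability bounded away from zero, the first walk ends with $e$ and the second with $e'$. The first walk belongs to the first rollout, and is not cut. If the second reaches $(s',d+k)$, it finds a node counter of $1$ and a threshold of $0$, and is stopped. So $\mathbb EZ$ is bounded below by a positive constant, which completes the proof of Eq. 9. ∎

For comparison, we need a guarantee for rollouts that are not stopped.

**Lemma 1** *Suppose that an algorithm with Bellman backups has issued, at positions fixed in advance, $m$ uniform rollouts of length $H$, possibly along with other rollouts. Let $u_{\min}=\min_{x\in\mathcal X}u(x)$ and $0<\delta\le H$. Then all root estimates are within $\delta$ of their true values, except with probability at most*
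$$3|\mathcal X|\exp\Big(-\frac{u_{\min}\lfloor m/H\rfloor\,\delta^2}{8H^4}\Big).$$

*Proof:* Let $m'=\lfloor m/H\rfloor$, which we may assume to be positive. Form $H$ consecutive groups of $m'$ of the given rollouts, and assign them to depths $H-1,\dots,0$, in this order. By the Chernoff bound, an action node is sampled at least $u_{\min}m'/2$ times by the group of its depth, except with probability $e^{-u_{\min}m'/8}$. By Eq. 3, $|\xi_k(x)|\le\delta/H$ for all $k\ge u_{\min}m'/2$, except with probability $2e^{-u_{\min}m'\delta^2/H^4}$. A union bound gives the stated probability.

Outside these exceptions, we claim that all errors at depth $d$ are at most $(H-d)\delta/H$ from the end of the group of depth $d$ onwards. Indeed, each action node at that depth was then last backed up after the group of depth $d+1$ had ended. The claim follows from Eq. 2 by backward induction. ∎

Take any unbalanced ergodic MDP in which acting optimally beats acting randomly. That is, if $r_U$ is the long-run average reward of the uniform policy, let $\Delta=\liminf_H V(s_0,0)/H-r_U>0$. Add a new initial state with two actions of zero immediate reward. The action *enter* leads to $s_0$. The action *quit* leads to a new absorbing state, whose single action pays $r_U+\Delta/2$. With horizon $H+1$, the simple regret of *quit* is at least $(1/2-o(1))\Delta H$.

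**Corollary 1** *There are $c',C'>0$ such that, in this MDP, with probability tending to $1$ as $H\to\infty$,* MaxBRUE *recommends* enter *after $\lceil C'H^3\log H\rceil$ rollouts, whereas* MaxBRUE+ *recommends* quit *after every number of rollouts between $H$ and $e^{c'H}$.*

*Proof:* Here $|\mathcal X|=O(H)$, and $u_{\min}$ is bounded away from zero. The claim about MaxBRUE is Lemma 1 with $\delta=\Delta H/5$.

Since $\Delta>0$ implies $K\ge2$, the construction leaves $K$ unchanged. The rollouts of MaxBRUE+ that expand $s_0$ at depth $1$ thus form a run of MaxBRUE+ on the original MDP. Let $D=\lceil\Delta H/4\rceil$. By Theorem 5 and Markov's inequality, if $c'$ is small, then with probability $1-o(1)$ this run has $M_D=1$ for its first $e^{c'H}$ rollouts.

Let $G$ be the total reward of the first rollout of that run. When $M_D=1$, every estimate at depth $D$ is at most $G$. Each backup adds at most $1$, so the estimate of *enter* never exceeds $G+D$. By the ergodic theorem, with probability $1-o(1)$ we have $G\le(r_U+\Delta/8)H$, and hence $G+D<(r_U+\Delta/2)H$ for large $H$.

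Finally, *quit* is tried within the first $H$ rollouts with probability $1-2^{-H}$. The first rollout that tries it meets only unexpanded nodes, and is not stopped. From then on, the estimate of *quit* is exactly $(r_U+\Delta/2)H$. ∎

The particular factor $K\widehat B$ in Eq. 1 is not essential. Apart from the last item of Theorem 2, the proofs of Theorems 1–5 apply when it is replaced by arbitrary constants $\lambda_e\ge1$. For the plain comparison of node and transition counters, $\lambda_e=1$, Eq. 4 becomes $(Tf)(s')=\max_{e\in\mathrm{In}(s')}\phi_e(f)$.

## TruncBRUE: Scheduled Exploration

On ergodic MDPs, the gain of MaxBRUE+ comes from its short rollouts, and its loss comes from the geometric tail of their lengths. This suggests keeping the average length bounded while making the tail heavy. We call MaxBRUE with the stopping procedure of Figure 1 *TruncBRUE*, and denote its efficiency by $\beta^\circ$.

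> **procedure** STOP-ROLLOUT(rollout number $t$, steps taken $d$)
> &emsp;**if** $H$ divides $t$ **then return** $d=H$
> &emsp;$j\leftarrow\max\{i\ge0: 4^i\text{ divides }t\}$
> &emsp;**return** $d=\min\{H,2^j\}$

Figure 1: The stopping procedure of TruncBRUE

Truncating simulations at varying lengths is an established technique in unbiased estimation (Rhee and Glynn 2015) and in discounted policy evaluation (Poiani, Metelli, and Restelli 2023), and our schedule resembles the restart sequence of Luby, Sinclair, and Zuckerman (1993). What we add is the following comparison, which requires no knowledge of $\rho$ or $\gamma$.

**Theorem 6** TruncBRUE *has the following properties.*

1. *In every MDP, $\beta^\circ\ge\frac25\beta$. Moreover, after $N$ simulator calls, Lemma 1 applies with $m=\lfloor 2N/(5H)\rfloor$.*
2. *In every ergodic MDP, $\beta^\circ\ge c\beta^+$, with $c>0$ independent of $H$.*
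3. *In an ergodic MDP with $\omega_d\asymp\rho^{2d}$ and $\rho<1$, we have $\beta^\circ\asymp H\beta\asymp1$. Up to a constant independent of $H$, no regular algorithm is more efficient.*

*Proof:* The total length of the first $n$ rollouts is at most
$$H\lfloor n/H\rfloor+n+\sum_{i\ge1}2^{i-1}\lfloor n/4^i\rfloor\le\tfrac52n.$$
Hence $\ell\le5/2$, and $N$ calls complete at least $\lfloor2N/(5H)\rfloor$ rollouts whose numbers are multiples of $H$.

The schedule is periodic. Let $q_d$ be the fraction of rollouts with more than $d$ steps. By Eq. 3, TruncBRUE is regular, with $g(x)=q_du(x)$ at depth $d$. Considering the multiples of $H$, and the multiples of $4^j$ for the least $j$ with $2^j\ge d+1$, we get
$$q_d\ge\max\Big\{\frac1H,\ \frac1{4(d+1)^2}\Big\}.$$

The bound $q_d\ge1/H$ shows that $v$ is at most $H$ times its value for MaxBRUE, whose $\ell$ is $H$. Theorem 3 then gives the first claim.

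In a balanced MDP, the second claim follows from the first and Theorem 4. In an unbalanced MDP, $q_d\ge c\gamma^d$. Thus $v$ is at most a constant times its value for MaxBRUE+, whose $\ell$ is at least $1$.

For the third claim, $v\le C\sum_d(d+1)^2\rho^{2d}=O(1)$, while $\beta\asymp1/H$. Conversely, every regular algorithm has $\ell\ge1$ and $g\le1$, so its efficiency is at most $1/(2\sum_d\omega_d)=O(1)$. ∎

In particular, TruncBRUE solves the problems of Corollary 1 with $O(H^4\log H)$ simulator calls.

## A Worked Example

Consider two states and two actions. Action $a_1$ switches the state with probability $p\in(0,1/3)$, and action $a_2$ switches it with probability $1/3$. A step pays $1$ if the state is unchanged, and $0$ otherwise.

By symmetry, $V(s,d)=(1-p)(H-d)$, and $a_1$ is uniquely optimal everywhere. After the first step, the two root actions give state probabilities that differ by $1/3-p$. Each further step under $a_1$ multiplies this difference by $1-2p$. Hence $\omega_0=p(1-p)+2/9$ and
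$$\omega_d=2p(1-p)\big(\tfrac13-p\big)^2(1-2p)^{2(d-1)}\qquad(d\ge1),$$
so $\rho=1-2p$.

All $\lambda_e$ equal $4$. For $f=(1,1)$, the flows into either state are, in decreasing order, $(1-p)/2$, $1/3$, $1/6$, and $p/2$. The best sets $F$ of sizes $1$ to $4$ in Eq. 4 give the values $(1-p)/2$, $5/6-p/2$, $2/3$, and $2p$. Therefore $\gamma=5/6-p/2$. The equation $\rho^2=\gamma$ reads $24p^2-21p+1=0$, with relevant root
$$p^*=\frac{21-\sqrt{345}}{48}\approx0.0505.$$
Table 1 lists the resulting efficiencies.

| | $p<p^*$ | $p=p^*$ | $p>p^*$ |
|---|---|---|---|
| MaxBRUE | $1/H$ | $1/H$ | $1/H$ |
| MaxBRUE+ | $(\gamma/\rho^2)^H$ | $1/H$ | $1$ |
| TruncBRUE | $1$ | $1$ | $1$ |

Table 1: Efficiency in the two-state MDP, up to factors independent of $H$

Finally, $\Delta=(1/3-p)/2>0$ for every $p$ in the range. Corollary 1 thus applies, and separates MaxBRUE from MaxBRUE+ exponentially on a fixed MDP with four states.

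## Summary

We have shown that the stopping rule of MaxBRUE+ replaces the addition of flows by a max-min operation. In ergodic MDPs, the eigenvalue of this operation acts as a discount factor on the sampling effort. The rule gains a factor $\Theta(H)$ when the relevance of deep nodes decays at a faster geometric rate than this discount, and loses exponentially when it decays at a slower one. Neither effect is visible in the worst-case bound that the rule was designed to preserve. A heavy-tailed schedule of rollout lengths keeps the gain and removes the loss.

Our analysis of the rule assumes uniform action selection. Also, while the exact frequencies and efficiencies of Theorems 1 and 3 do not require ergodicity, the comparison of TruncBRUE with MaxBRUE+ does. In problems with absorbing regions, counters may identify wasted rollouts that no fixed schedule can.
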